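\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\ip}{\int_{-\pi}^{\pi}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbf{F}_{\tau}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A short proof of the extrapolation formulas for stochastic processes with periodically correlated increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Luz and Moklyachuk for the spectral characteristic and the mean square error of the optimal extrapolation of a linear functional of a process with periodically correlated increments. The Toeplitz equation, the estimate and its error all follow from one identity between inner products. We assume that the generated increment sequence has a spectral density and that the coefficients $\vec b_j$ of the functional with respect to this sequence satisfy $\sum_j\sqrt{j+1}\,\|\vec b_j\|<\infty$, which is weaker than the original condition. The Toeplitz operator is defined by its quadratic form, and then no minimality condition is needed. Under the minimality condition, which can hold only for finitely many components, we show that this operator is determined by its matrix and recover the original theorem.
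\end{abstract}

\textbf{Keywords}: Periodically Correlated Increments, Optimal Linear Estimate, Toeplitz Form, Minimality Condition

\vspace{2ex}
\textbf{AMS 2010 subject classifications.} Primary: 60G10, 60G25, Secondary: 47B35, 62M20

\section*{Introduction}

This article concerns a stochastic process $\xi(t)$, $t\in\mathbb R$, whose increments of order $d$ are periodically correlated with period $T$. The process is observed for $t<0$, and the functional $A\xi=\int_0^\infty a(t)\xi(t)\,dt$ is to be estimated.

Linear prediction of stationary processes originates with Kolmogorov \cite{Kolmogorov} and Wiener \cite{Wiener}. Pinsker and Yaglom \cite{PY} treated stationary increments, and Gladyshev \cite{Gladyshev} studied periodically correlated processes. For estimates of functionals in these two classes see Luz and Moklyachuk \cite{LMbook} and Dubovets'ka and Moklyachuk \cite{DM}.

Luz and Moklyachuk \cite{LM} combined the two models. Their main result, Theorem 2.3 of \cite{LM}, expresses the optimal estimate of $A\xi$ and its error through the inverse of a block Toeplitz operator $\F$, whose symbol is the inverse spectral density of the increments. Their minimax relations are derived from this theorem. Observations with noise, and an approach by spectral factorization, are considered in \cite{LMnoise}.

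The proof in \cite{LM} looks for the spectral characteristic with undetermined coefficients. The requirement that the estimate depend only on the past gives an infinite linear system. Invertibility of the system is inferred from uniqueness of the projection, and the error is found by substitution. To complete this argument one has to show that the coefficients are square summable, and that every solution of the system gives an estimate that depends only on the past.

The closest general method is the duality between a spectral density and its inverse. It goes back to the work on interpolation of Kolmogorov \cite{Kolmogorov} and Yaglom \cite{Yaglom}; see Salehi \cite{Salehi} for singular matrix densities. It was developed by Nakazi \cite{Nakazi}, Miamee and Pourahmadi \cite{MP}, Frank and Klotz \cite{FK}, and Kasahara, Pourahmadi and Inoue \cite{KPI}. For a finite matrix density with integrable inverse, the description of the past needed above is Theorem 3.11 of \cite{FK}. It is deduced there from the theorem that nonnegative matrix functions of the Hardy class $H^{1/2}$ are constant.

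We use the same duality, but start from the error of the optimal estimate, which exists by the projection theorem. The covariances of this error with the increments satisfy the Toeplitz equation by a one-line computation, and the same line gives the mean square error. They are square summable because the error of a forecast $m+1$ steps ahead is a moving average of order at most $m$, a familiar fact \cite{BJ}. Uniqueness follows from positivity once $\F$ is defined by its quadratic form, as is usual for unbounded Toeplitz operators \cite{Rosenblum,Yafaev}. Thus there is no system to solve and no need to verify that a proposed estimate belongs to the past. We use no factorization and no result of \cite{LM} or \cite{LMbook}.

The argument also dispenses with the minimality condition of \cite{LM}. This matters, since that condition cannot hold for an infinite dimensional nuclear density (Remark \ref{rem:min}).

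Section \ref{sec:seq} introduces the generated stationary sequence. In subsection \ref{sec:red} the functional is expressed through the increments. The theorem is stated and proved in subsection \ref{sec:main}. In subsection \ref{sec:min} we put it in the matrix form of \cite{LM}.

\section{Processes with periodically correlated increments and generated stationary sequences}\label{sec:seq}

Fix $T>0$ and integers $d,\tau\geq1$. Let $\xi(t)$, $t\in\mathbb R$, be a measurable process with locally square integrable paths, and put
\begin{equation}\label{incr}
\xi^{(d)}(t,\tau T)=\sum_{l=0}^d(-1)^l\binom dl\xi(t-l\tau T).
\end{equation}

\begin{defn}
We say that $\xi$ has periodically correlated $d$th increments if the process \eqref{incr} has zero mean, its variance is integrable over $[0,T)$, and its covariance does not change when both time arguments are shifted by $T$.
\end{defn}

Let $\{e_k\}_{k\geq1}$ be the trigonometric orthonormal basis of $L_2[0,T)$. The \emph{generated sequence} consists of the vectors $\vec\xi^{(d)}_j$, $j\in\mathbb Z$, with components
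\[
\xi^{(d)}_{kj}=\int_0^T\xi^{(d)}(t+jT,\tau T)\,\overline{e_k(t)}\,dt .
\]
It is stationary and takes values in $\K=\ell_2$. For a model with only $K$ harmonics we discard the other components and take $\K=\mathbb C^K$. The inner product of $\K$ is $(x,y)=x^\top\overline y$.

As in \cite{LM}, we assume throughout that there is a \emph{spectral density} $f(\lambda)$. Its values are nonnegative nuclear operators, and
\begin{equation}\label{density}
\E\,\vec\xi^{(d)}_j\bigl(\vec\xi^{(d)}_l\bigr)^*=\frac1{2\pi}\ip e^{i(j-l)\lambda}|\chi(\lambda)|^2f(\lambda)\,d\lambda,
\qquad
\chi(\lambda)=\frac{(1-e^{-i\lambda\tau})^d}{(i\lambda)^d}.
\end{equation}
Put
\[
W(\lambda)=|\chi(\lambda)|^2f(\lambda)^\top,\qquad
\sigma^2=\frac1{2\pi}\ip\Tr W(\lambda)\,d\lambda=\E\|\vec\xi^{(d)}_0\|^2<\infty .
\]

Let $L_2$ be the space of $\K$-valued functions square integrable with respect to $d\lambda/2\pi$, and let $\ell_2(\K)$ be the space of square summable sequences $\mathbf u=\{\vec u_j\}_{j\geq0}$. Both inner products are written $\langle\cdot,\cdot\rangle$. A capital letter denotes the Fourier series of a sequence, as in $\vec U=\sum_{j\geq0}\vec u_je^{ij\lambda}$.

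Let $\LL$ be the closed subspace of those $s\in L_2$ for which $s(\lambda)\perp\ker W(\lambda)$ almost everywhere. For $s\in\LL$ the function $g=W^{1/2}s$ is integrable and determines $s$. We write $s=W^{-1/2}g$. By \eqref{density}, the correspondence
\begin{equation}\label{iso}
x^\top\vec\xi^{(d)}_j\ \longleftrightarrow\ e^{ij\lambda}W^{1/2}x,\qquad x\in\K,\quad j\in\mathbb Z,
\end{equation}
extends to an isometry of the closed span of the increments into $\LL$. It is onto, since a function $s$ orthogonal to its image has $W^{1/2}s=0$.

This is Kolmogorov's isomorphism. In the usual notation a random variable is written $\ip\vec h^\top d\vec Z_{\xi^{(d)}}$, where $\vec Z_{\xi^{(d)}}$ is the spectral process. Its \emph{spectral characteristic} $\vec h$ lies in the space $L_2(f)$, obtained by completion in the norm $(\frac1{2\pi}\ip\vec h^\top f\,\overline{\vec h}\,d\lambda)^{1/2}$. Under \eqref{iso} this variable corresponds to $\chi^{-1}W^{1/2}\vec h$.

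\section{Extrapolation of processes with periodically correlated $d$th increments}

\subsection{Representation of the functional by increments}\label{sec:red}

We identify a locally square integrable function $a(t)$, $t\geq0$, with the sequence $\mathbf a=\{\vec a_j\}_{j\geq0}$, where $a_{kj}=\int_0^Ta(t+jT)e_k(t)\,dt$. Assume that the series
\[
\vec b_j=(D^\tau\mathbf a)_j=\sum_{n=0}^\infty\binom{n+d-1}{n}\vec a_{j+n\tau},\qquad j\geq0,
\]
converge, and that
\begin{equation}\label{cond}
\sum_{j=0}^\infty\sqrt{j+1}\,\|\vec b_j\|<\infty .
\end{equation}
The condition in \cite{LM} has $j+1$ in place of $\sqrt{j+1}$. Let $b(t)$ be the function identified with $\mathbf b=D^\tau\mathbf a$, and put
\begin{gather*}
B\xi=\int_0^\infty b(t)\xi^{(d)}(t,\tau T)\,dt=\sum_{j=0}^\infty\vec b_j^{\,\top}\vec\xi^{(d)}_j,
\qquad
V\xi=\int_{-\tau Td}^0v(t)\xi(t)\,dt,\\
v(t)=\sum_{l=\lceil-t/(\tau T)\rceil}^{d}(-1)^l\binom dl b(t+l\tau T).
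\end{gather*}

Since $\xi$ may grow, we have to say how $A\xi$ converges. We take it to be the limit in probability of $\sum_{j\geq0}\rho^j\int_{jT}^{(j+1)T}a(t)\xi(t)\,dt$ as $\rho\uparrow1$. By Abel's theorem this is the improper integral whenever the latter converges almost surely or in mean square. The following summation by parts is quoted in \cite{LM} from \cite{LMbook}. We include a proof.

\begin{lem}\label{lem:red}
Under condition \eqref{cond}, $A\xi$ exists and equals $B\xi-V\xi$.
\end{lem}

\begin{proof}
Let $(S\mathbf u)_j=\vec u_{j+\tau}$. The weights in $D^\tau$ are the Taylor coefficients of $(1-z)^{-d}$, so $\mathbf a=(I-S)^d\mathbf b$.

If $\mathbf b$ decays exponentially, insert \eqref{incr} in $B\xi$ and collect terms. The weight of $\xi(t)$ is $a(t)$ for $t\geq0$ and $v(t)$ for $t<0$, as required. The rearrangement is valid because $\sum_{j\geq1}j^{-2}\|\vec\xi^{(d)}_j\|^2<\infty$ almost surely, so that the norms of $\xi$ in $L_2[jT,(j+1)T)$ grow at most polynomially.

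In general, apply this case to $\vec b^{\,\rho}_j=\rho^j(G_\rho^d\mathbf b)_j$, where
\[
G_\rho=(I-\rho^\tau S)^{-1}(I-S)=I-(1-\rho^\tau)\sum_{n\geq1}\rho^{\tau(n-1)}S^n .
\]
We have $(I-S)^d\mathbf b^\rho=\{\rho^j\vec a_j\}$. On $\ell_1(\K)$ the powers $S^n$ tend strongly to zero, so $G_\rho\to I$ strongly, with $\|G_\rho\|\leq2$. Hence $\mathbf b^\rho\to\mathbf b$ in $\ell_1(\K)$, and the corresponding functionals $B$ and $V$ converge in probability.
\end{proof}

The variable $V\xi$ is observed. As in \cite{LM}, the linear estimates of $A\xi$ are the variables $\eta-V\xi$, where $\eta$ belongs to the closed span of the past increments $\xi^{(d)}_{kj}$, $j<0$. The optimal estimate and its error are therefore
\[
\widehat A\xi=\widehat B\xi-V\xi,\qquad \Delta(f;\widehat A\xi)=\E|B\xi-\widehat B\xi|^2,
\]
where $\widehat B\xi$ is the orthogonal projection of $B\xi$ on that span.

\subsection{Classical extrapolation problem}\label{sec:main}

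The Toeplitz form with symbol $W^{-1}$ and its domain are
\[
q(\mathbf u,\mathbf y)=\langle W^{-1/2}\vec U,W^{-1/2}\vec Y\rangle,\qquad
\D=\{\mathbf u\in\ell_2(\K):\ \vec U\in W^{1/2}\LL\}.
\]

\begin{defn}\label{def:F}
For $\mathbf c\in\D$ and $\mathbf g\in\ell_2(\K)$ we write $\F\mathbf c=\mathbf g$, or $\mathbf c=\F^{-1}\mathbf g$, if
\[
q(\mathbf c,\mathbf u)=\langle\mathbf g,\mathbf u\rangle\quad\text{for all }\mathbf u\in\D .
\]
\end{defn}

For a given $\mathbf g$ there is at most one such $\mathbf c$, because $q(\mathbf u,\mathbf u)=0$ implies $\mathbf u=0$. Thus $\F^{-1}$ is single valued for every density. So is $\F$ when $\D$ is dense, as it is under the minimality condition.

\begin{thm}\label{thm:main}
Let $\xi$ have periodically correlated $d$th increments whose generated sequence has a spectral density $f$, and let $\mathbf b=D^\tau\mathbf a$ satisfy \eqref{cond}. Then $\mathbf c=\F^{-1}D^\tau\mathbf a$ exists in $\ell_2(\K)$. The optimal linear estimate of $A\xi$ from observations at $t<0$ is
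\begin{equation}\label{est}
\widehat A\xi=\ip\vec h_\tau^\top d\vec Z_{\xi^{(d)}}-\int_{-\tau Td}^0v(t)\xi(t)\,dt,
\qquad
\vec h_\tau=\chi\,(\vec B-W^{-1}\vec C),
\end{equation}
where $\vec B=\sum_{j\geq0}\vec b_je^{ij\lambda}$ and $\vec C=\sum_{j\geq0}\vec c_je^{ij\lambda}$. Its mean square error is
\begin{equation}\label{err}
\Delta(f;\widehat A\xi)=\frac1{2\pi}\ip\|W^{-1/2}\vec C\|^2d\lambda
=\langle D^\tau\mathbf a,\F^{-1}D^\tau\mathbf a\rangle .
\end{equation}
The formula for $\vec h_\tau$ is an equality in $L_2(f)$, that is, $\chi^{-1}W^{1/2}\vec h_\tau=W^{1/2}\vec B-W^{-1/2}\vec C$.
\end{thm}

\begin{proof}
Under \eqref{iso} the past becomes the closed span $M$ of the functions $e^{ij\lambda}W^{1/2}x$, $j<0$, $x\in\K$. The error $B\xi-\widehat B\xi$ becomes $r=\Pi(W^{1/2}\vec B)$, where $\Pi$ is the projection on $\LL\ominus M$. Since $W^{1/2}$ is self-adjoint, for $s\in\LL$ we have
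\begin{equation}\label{perp}
s\perp M\iff W^{1/2}s\text{ has zero Fourier coefficients for all }j<0 .
\end{equation}

First, $r$ is bounded. Indeed, $r=\sum_{m\geq0}r_m$, where $r_m=\Pi(e^{im\lambda}W^{1/2}\vec b_m)$. For $n>m$ the function $e^{-in\lambda}r_m$ lies in $M$, so it is orthogonal to $r_m$. Hence $\|r_m(\lambda)\|^2$ is a trigonometric polynomial of degree at most $m$. Its coefficients are bounded by its mean, which is at most $\sigma^2\|\vec b_m\|^2$. Thus $\|r(\lambda)\|\leq\sigma\sum_m\sqrt{2m+1}\,\|\vec b_m\|<\infty$ almost everywhere.

Now define $\vec C=W^{1/2}r$. This function belongs to $L_2$, because $\Tr W$ is integrable. By \eqref{perp} it is the Fourier series of some $\mathbf c\in\D$. For every $\mathbf u\in\D$, \eqref{perp} also gives $W^{-1/2}\vec U\perp M$, and so
\begin{equation}\label{key}
q(\mathbf c,\mathbf u)=\langle r,W^{-1/2}\vec U\rangle
=\langle W^{1/2}\vec B,W^{-1/2}\vec U\rangle
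=\langle\vec B,\vec U\rangle=\langle\mathbf b,\mathbf u\rangle .
\end{equation}
This says that $\mathbf c=\F^{-1}\mathbf b$. Taking $\mathbf u=\mathbf c$ gives \eqref{err}. Finally, $\widehat B\xi$ corresponds to $W^{1/2}\vec B-r=W^{1/2}\vec B-W^{-1/2}\vec C$, which is \eqref{est}.
\end{proof}

If $a(t)$ vanishes for $t\geq(N+1)T$, then $\vec b_j=0$ for $j>N$, and \eqref{cond} holds automatically.

\begin{cor}
Let $\xi$ be as in Theorem \ref{thm:main} and let $a\in L_2[0,(N+1)T)$. The optimal estimate of $A_{NT}\xi=\int_0^{(N+1)T}a(t)\xi(t)\,dt$ and its error are given by \eqref{est} and \eqref{err} with $\mathbf a=(\vec a_0,\dots,\vec a_N,0,\dots)$.
\end{cor}

\subsection{Matrix form of the solution under the minimality condition}\label{sec:min}

The \emph{minimality condition} of \cite{LM} requires $W$ to be invertible almost everywhere, with
\begin{equation}\label{min}
\ip\Tr W^{-1}(\lambda)\,d\lambda<\infty .
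\end{equation}
It allows one to define the blocks
\[
F^\tau_{j,l}=\frac1{2\pi}\ip e^{-i(j-l)\lambda}W^{-1}(\lambda)\,d\lambda,\qquad j,l\geq0 .
\]
Finitely supported sequences then belong to $\D$, and for them
\begin{equation}\label{matrix}
q(\mathbf u,\mathbf y)=\sum_{j,l\geq0}(F^\tau_{j,l}\vec u_l,\vec y_j).
\end{equation}
If $W^{-1}$ is bounded, then $\D=\ell_2(\K)$ and $\F$ is the bounded operator with this matrix. In general, the self-adjoint operator determined by a nonnegative Toeplitz matrix is the one associated with the closure of its form \cite{Yafaev}. The next lemma shows that this is again $\F$. Related density statements are \cite[Theorem 3.11]{FK} and \cite[Theorem 2.10]{Yafaev}. Our proof uses a standard truncation from the theory of Hardy spaces.

\begin{lem}\label{lem:core}
Under condition \eqref{min}, $q$ is the closure of the form \eqref{matrix}.
\end{lem}

\begin{proof}
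If $\vec U_n\to\vec U$ and $W^{-1/2}\vec U_n\to s$ in $L_2$, then $\vec U=W^{1/2}s$, so $q$ is closed. It remains to approximate $\vec U$, for $\mathbf u\in\D$, by polynomials in $e^{i\lambda}$ in mean square with the weight $I+W^{-1}$.

If $\vec U$ is bounded, its Fej\'er means do this, by \eqref{min} and dominated convergence. Otherwise take a scalar function $p$ of the Hardy class $H^2$ with real part $\|\vec U(\lambda)\|$ on the circle. The functions $\theta_n=n/(n+p)$ are analytic and bounded by $1$ in the disc, and tend to $1$ almost everywhere on the circle. So $\theta_n\vec U$ has no negative frequencies, is bounded by $n$, and tends to $\vec U$ in the weighted norm by dominated convergence.
\end{proof}

In particular, under \eqref{min} it suffices to take finitely supported $\mathbf u$ in Definition \ref{def:F}. Hence $\mathbf c$ is the only solution in $\D$ of the system considered in \cite{LM},
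\[
\frac1{2\pi}\ip e^{-ij\lambda}W^{-1}(\lambda)\vec C(\lambda)\,d\lambda=\vec b_j,\qquad j\geq0 .
\]
Substituting $W=|\chi|^2f^\top$ in Theorem \ref{thm:main} gives the original statement.

\begin{cor}[{Luz and Moklyachuk \cite[Theorem 2.3]{LM}}]\label{cor:LM}
Let $\xi$ be as in Theorem \ref{thm:main}, let \eqref{min} hold, and let $\sum_j(j+1)\|\vec b_j\|<\infty$. Then the operator $\F$ determined by the matrix $\{F^\tau_{j,l}\}$ is injective, and its range contains $D^\tau\mathbf a$. With $\vec C=\sum_{j\geq0}(\F^{-1}D^\tau\mathbf a)_je^{ij\lambda}$, the optimal estimate \eqref{est} has the spectral characteristic
\[
\vec h_\tau^\top=\vec B^\top\frac{(1-e^{-i\lambda\tau})^d}{(i\lambda)^d}
-\frac{(-i\lambda)^d}{(1-e^{i\lambda\tau})^d}\,\vec C^\top f^{-1}
\]
and the mean square error
\[
\Delta(f;\widehat A\xi)=\frac1{2\pi}\ip\frac{\lambda^{2d}}{|1-e^{i\lambda\tau}|^{2d}}\,
\vec C^\top f^{-1}\,\overline{\vec C}\,d\lambda
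=\langle D^\tau\mathbf a,\F^{-1}D^\tau\mathbf a\rangle .
\]
\end{cor}

\begin{rem}
We have corrected three misprints of \cite{LM}. The exponent $n$ in the spectral characteristic should be $d$, the error integral should contain $f^{-1}$ in place of $f$, and $f^{-1}$ should be transposed in $F^\tau_{j,l}$. The corrected formulas agree with \cite[Theorem 3.1]{LMnoise} when the noise is zero.
\end{rem}

\begin{rem}\label{rem:min}
Condition \eqref{min} forces $\dim\K<\infty$. In infinite dimension the eigenvalues of the nuclear operator $W(\lambda)$ tend to zero, so $\Tr W^{-1}(\lambda)=\infty$. Corollary \ref{cor:LM} therefore applies only to models with finitely many harmonics. Theorem \ref{thm:main} has no such restriction, as the following example illustrates.
\end{rem}

\begin{exa}
Let $d=\tau=1$, and let the increment process $X(t)=\xi(t)-\xi(t-T)$ have covariance $e^{-|t-s|}$. By \eqref{iso}, a function $u\in L_2(0,\infty)$ represents an element of $\D$ exactly when its extension by zero equals $\E\gamma\overline{X(t)}$ for some $\gamma$ in the closed span of $X$. In that case $q(\mathbf u,\mathbf u)=\E|\gamma|^2$. The Fourier transform of $e^{-|t|}$ is $2/(1+\omega^2)$, so $\D$ is the Sobolev space $H^1_0(0,\infty)$ and
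\[
q(\mathbf u,\mathbf u)=\frac12\int_0^\infty\bigl(|u(t)|^2+|u'(t)|^2\bigr)dt .
\]
The equation $\F\mathbf c=\mathbf b$ becomes $c-c''=2b$, $c(0)=0$, and \eqref{err} gives
\[
\Delta(f;\widehat A\xi)=\int_0^\infty\!\!\int_0^\infty\bigl(e^{-|t-s|}-e^{-t-s}\bigr)b(t)\overline{b(s)}\,dt\,ds .
\]
This agrees with the known forecast $e^{-t}X(0)$ of $X(t)$.
\end{exa}

\section{Conclusions}

We have derived the extrapolation formulas for processes with periodically correlated increments from the projection theorem, an elementary bound on the error function, and identity \eqref{key}. The assumptions are the existence of a spectral density and the summability condition \eqref{cond}. With the Toeplitz operator defined by its form, the formulas hold in finite and infinite dimension, including for singular densities. The minimality condition serves only to write them in matrix form, which gives the theorem of Luz and Moklyachuk. The minimax problems of \cite{LM} have not been considered here.

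\end{document}
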